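# Pseudo-Rewards Slow Multiplier Bootstrap Exploration to a Logarithmic Rate in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplier Bootstrap-based Exploration (MBE) is intended for any reward model that can be fitted by weighted loss minimization, but its authors bound its regret only in multi-armed bandits. We show that no comparable guarantee holds for linear models. On a correctly specified two-dimensional linear bandit, MBE converges to the optimal action almost surely, yet for every choice of its tuning parameters its expected regret is $T/(\log T)^{\gamma+o(1)}$. We compute $\gamma$ exactly. It is independent of the multiplier variance and has a phase transition in the pseudo-reward weight.

## 1. Introduction

Bootstrap exploration is attractive because it needs only a routine for fitting a model. Wan et al. (2023) proposed MBE, which fits randomly weighted data together with two pseudo-rewards, $0$ and $1$, attached to every observation with weight $\lambda$. They proved near-optimal regret in multi-armed bandits (MAB) and left richer models as their first open problem.

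The pseudo-rewards change the regression target from the mean reward $f$ to $(f+\lambda)/(1+2\lambda)$. Wan et al. argue that this is harmless because the ranking of the actions is unchanged. However, the new target need not belong to the model class. This raises a question:

*If the model is correct and the pseudo-rewards preserve the ranking of all actions, how fast does MBE learn?*

**Contribution.** We answer this question exactly on a linear bandit whose actions form a semicircle.

First, we prove that the expected regret is $T^{1-o(1)}$ for every pseudo-reward weight, multiplier variance and ridge penalty. One fixed instance defeats all tunings, even with noiseless rewards.

Second, we prove matching upper and lower bounds on the logarithmic factor. If the best action has mean $r$, then

$$
\operatorname{Reg}_T=\frac{T}{(\log T)^{\gamma+o(1)}},\qquad
\gamma=\begin{cases}2,&\lambda\ge 4r,\\[3pt] \dfrac{2\log(1+2r/\lambda)}{\log(3/2)},&\lambda<4r.\end{cases}
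$$

Third, we identify the cause. The agent passes through infinitely many plateaus of doubly exponentially growing length, and each one reduces its error by only a constant factor. If the model is adjusted to absorb the shift, the same bootstrap achieves $\tilde O(\sqrt T)$ regret almost surely.

**Table 1.** Guarantees for exploration with pseudo-rewards.

| Algorithm | Model | Regret |
|---|---|---|
| MBE (Wan et al., 2023) | MAB | $O(\log T)$ |
| LinPHE (Kveton et al., 2019b) | linear, with intercept | $\tilde O(d\sqrt T)$ |
| MBE (Theorem 5.1) | linear, no intercept | $T/(\log T)^{\gamma+o(1)}$ |
| Shift-corrected MBE (Proposition 5.2) | same instance | $\tilde O(\sqrt T)$ almost surely |

## 2. Related Work

Earlier lower bounds for bootstrap exploration concern agents with few or no pseudo-rewards (Vaswani et al., 2018; Kveton et al., 2019a; Wan et al., 2023). Similarly, under-dispersed Thompson sampling has polynomial regret, with an exponent computed by Guo et al. (2026). More exploration cures these failures, but it does not cure ours. Kveton et al. (2019b) noticed that pseudo-rewards shift the target, and their linear analysis assumes a constant feature that absorbs the shift.

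Misspecified linear bandits can have linear regret (Ghosh et al., 2017; Lattimore et al., 2020), although some misspecified instances are benign (Banerjee and Gopalan, 2023). The closest positive result is that of Liu et al. (2023). They show that LinUCB has $\tilde O(\sqrt T)$ regret if the approximation error at each action is at most an $O(1/(d\sqrt{\log T}))$ fraction of its gap. Our shifted target has this form, with a constant fraction $\lambda/r$ that can be arbitrarily small.

In correctly specified models, curved action sets are favorable to exploration (Abeille et al., 2025; Güçlü et al., 2026; Ben Yahmed et al., 2026). The $\sqrt t$ growth of the smallest design eigenvalue that we use is familiar from this literature.

Finally, self-confirming least-squares fits go back to Lai and Robbins (1982), and escapes from them were studied by Cho et al. (2002). Besbes and Zeevi (2015) obtain near-optimal pricing from a misspecified linear model by refitting it locally. We know of no earlier work that obtains the infinite sequence of plateaus below or its rate.

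## 3. Preliminary

**Setup.** The actions are

$$
x(z)=\frac{(1,z)^\top}{1+z^2},\qquad z\in[-1,1].
$$

They form the right half of the circle with center $(1/2,0)$ and radius $1/2$. In round $t$ the agent plays $A_t=x(z_t)$. It receives $R_t\in[0,1]$ with conditional mean $\theta_*^\top A_t$, where $\theta_*=(r,0)^\top$ and $r\in(0,1]$. The reward distributions are otherwise arbitrary. The optimal action is $z=0$, and

$$
\operatorname{Reg}_T=\sum_{t\le T}\mathbb E\,\frac{r z_t^2}{1+z_t^2}.
$$

**The algorithm.** We study Algorithm 1 of Wan et al. (2023) with the linear class, the squared loss and the Gaussian multipliers of their theorem. The agent first plays $z_1=-1$ and $z_2=1$. After each round $t\ge2$, it draws fresh independent weights $\omega_l,\omega_l',\omega_l''\sim\mathcal N(1,\sigma_\omega^2)$ and minimizes

$$
\sum_{l\le t}\Big[\omega_l(\theta^\top A_l-R_l)^2+\lambda\omega_l'(\theta^\top A_l)^2+\lambda\omega_l''(\theta^\top A_l-1)^2\Big]+\xi\|\theta\|^2. \tag{1}
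$$

It then acts greedily. If negative weights make (1) fail to be strictly convex, it may play any action. The tuning parameters are $\lambda>0$, $\sigma_\omega>0$ and $\xi\ge0$. The linear recursion in the appendix of Wan et al. uses a different Gram matrix, and we do not analyze it.

**Notation.** Let

$$
\kappa=1+\frac{2r}{\lambda},\quad k=\min\{\kappa,3/2\},\quad \gamma=\frac{2\log\kappa}{\log k},\quad \alpha=\frac{\kappa}{\kappa+1},\quad\beta=\frac1{\kappa+1}.
$$

Also let $\rho=\sqrt{2\beta}<1$ and $\rho_1=(1+\rho)/2$.

For a parameter $\vartheta$ with $\vartheta_1>0$, the greedy action is $\Gamma(\vartheta)=\vartheta_2/(\vartheta_1+\|\vartheta\|)$. It solves $\mathbf n_z^\top\vartheta=0$, where $\mathbf n_z=(-2z,1-z^2)^\top$. If $\vartheta_1\le0$ and $\vartheta\ne0$, the greedy action is $\pm1$.

## 4. How Pseudo-Rewards Stall Learning

### 4.1 Reduction to two nodes

Let $\nu_t$ put mass $w_l=(1+z_l^2)^{-2}\in[1/4,1]$ at each $z_l$, $l\le t$. Write $n_t$ for its total mass, $m_t$ for its mean, and $V_t=\int(y-m_t)^2\,d\nu_t$. Then $V_t$ is nondecreasing and $V_2=1/2$.

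Let $\pi_t(y)=(y-a_t)(y-b_t)$ be the monic quadratic orthogonal under $\nu_t$ to all affine functions. We call $a_t<b_t$ the *nodes*, and set $D_t=b_t-a_t$ and $M_t=\max\{|a_t|,|b_t|\}$.

We use two standard facts (Szegő, 1975). The nodes lie in the convex hull of the support. Moreover, by Gauss quadrature, there are masses $p_t>0$ at $a_t$ and $q_t>0$ at $b_t$ that reproduce the moments of $\nu_t$ of orders $0$ to $3$. Dropping the time index, it follows that $p+q=n$ and

$$
m-a=\frac{qD}{n},\qquad (m-a)(b-m)=\frac Vn,\qquad \tfrac12\min(p,q)D^2\le V\le\min(p,q)D^2. \tag{2}
$$

Let $\phi_t$ be the least-squares fit of the noiseless shifted rewards $\theta_*^\top A_l+\lambda$ on $A_l$. Let $G_t=\Gamma(\phi_t)$ be the action it recommends.

**Lemma 4.1.**

(a) $\phi=(r+\lambda-\lambda ab,\ \lambda(a+b))^\top$. In particular, $\phi$ is bounded and $\phi_1\ge r$.

(b) $G=\beta(a+b)+O(M^3)$, and its partial derivatives in $a$ and $b$ are $\beta+O(M^2)$. Also $|G|\le\rho M$.

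(c) $M_{t+1}\le\max\{M_t,|z_{t+1}|\}$.

*Proof.* The residual of a parameter $\phi$ at $x(z)$ is $[r+\lambda(1+z^2)-\phi_1-\phi_2z]/(1+z^2)$. Least squares therefore minimizes $\int\pi^2d\nu_t$ over monic quadratics $\pi$. The minimizer is $\pi_t$, which gives (a).

The expansions in (b) follow from (a) and $\beta=\lambda/(2(r+\lambda))$. The bound in (b) follows from

$$
\frac{2|G|}{1-G^2}=\frac{|\phi_2|}{\phi_1}\le\frac{2\rho^2M}{1-\rho^2M^2}\le\frac{2\rho M}{1-\rho^2M^2}.
$$

For (c), the nodes depend only on the moments of order at most $3$. So the new nodes are those of a measure supported on $\{a_t,b_t,z_{t+1}\}$. ∎

### 4.2 Plateaus and jumps

We describe the mechanism informally. Suppose that $0<a<b$ are small. Since $G\approx(a+b)/(\kappa+1)$, the fit recommends its own inner node when $a\approx b/\kappa$. Playing that action confirms the fit, so the agent stays on a *plateau*. The mass $p$ grows from its initial value $p_0$, while $q$ stays near its initial value $Q$.

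Two effects can end the plateau:

- The offset $g=a-G$ decays like $p^{-\alpha}$, but it also feeds back quadratically through $b$. The feedback wins at time $Q(Q/p_0)^\kappa$.
- Random exploration has size $Q^{-1/2}$. By time $Q^{3/2}$, it has moved the fit by more than its own size.

The agent then *jumps*. The old inner node becomes the outer node, and a new inner node forms $\kappa$ times closer to the optimum. The mass collected on the plateau now fixes the slope of the fit, which makes the next plateau much longer. After $j$ cycles, $|z_t|\approx\kappa^{-j}$ and $\log t\approx k^j$.

## 5. Regret Analysis

**Theorem 5.1.** Fix any $r\in(0,1]$, $\lambda>0$, $\sigma_\omega>0$ and $\xi\ge0$. Then MBE satisfies the following.

(a) $\operatorname{Reg}_T=T/(\log T)^{\gamma+o(1)}$.

(b) Almost surely, $z_t\to0$. With positive probability, $|z_t|=(\log t)^{-\gamma/2+o(1)}$.

(c) For every $\delta>0$, there is a finite list of initial actions after which the second event in (b) has probability at least $1-\delta$.

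The next result shows that the shift is responsible.

**Proposition 5.2.** Replace the prediction $\theta^\top A_l$ in (1) by $(\theta^\top A_l+\lambda)/(1+2\lambda)$. Then, for every tuning, $\sum_{t\le T}z_t^2=O(\sqrt T\log^3T)$ almost surely.

The proof of Theorem 5.1 also covers linear Thompson sampling on the rewards $R_t+\lambda$, with a flat prior and any fixed posterior scale (see Lemma C.1). Adding a constant to all rewards therefore has the same effect on that algorithm.

**Technical challenges.** The duration of a plateau depends on an offset that is polynomially small in $t$, whereas the actions are only logarithmically small. A Taylor approximation of the regression would destroy this information. We use an exact update of the Gauss nodes instead.

The upper bound must also handle paths that are not yet cycling. We show that such a path either contracts at least at the claimed rate or enters the cycle.

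**Tuning parameters.** The exponent does not involve $\sigma_\omega$, $\xi$ or the reward noise. The condition in the theorem of Wan et al. forces $\lambda>1$. Hence, for $r=1/4$, every tuning that they certify has regret $T/(\log T)^{2+o(1)}$. Their experimental choice $\lambda=1/2$ has the same rate when $r\le1/8$. A smaller $\lambda$ increases $\gamma$, but never gives regret $O(T^{1-c})$ for any $c>0$.

## 6. Conclusion

Preserving the ranking of the actions does not make pseudo-rewards safe. An extension of the guarantees of MBE beyond MAB needs a further assumption, such as a model class that contains the shifted target.

Our results are asymptotic. From a cold start, we prove only that the slow paths have positive probability, and this probability may be very small. Whether it equals one is open. We have not analyzed higher dimensions, non-Gaussian multipliers or the ensemble version of MBE.

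## Appendix A. Main Proof

This section proves Theorem 5.1 and Proposition 5.2. Appendix B contains the deterministic lemmas, and Appendix C contains the probabilistic ones.

**Notation.** Fix $0<\eta<\min\{1-1/k,\,1/5\}$ such that $(1+5\eta)^{\gamma/2}\le1/\rho_1$. Let $\varepsilon>0$ be sufficiently small. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ do not depend on $\varepsilon$, whereas $c_\varepsilon,C_\varepsilon$ may. A *large* time is one above a threshold depending on $\varepsilon$. In Appendix B, $o(\cdot)$ refers to time tending to infinity with $\varepsilon$ fixed.

**Step 0: Regular paths and starts.** Put $\delta_t=z_{t+1}-G_t$. A path is *regular from $N$* if, for all $t\ge N$,

$$
\text{(P1) } |\delta_t|\le\frac{\log t}{\sqrt{V_t}},\qquad
\text{(P2) } V_{2t}(V_{2t}-V_t)\ge\frac t{\log t},\qquad
\text{(P3) } V_t\ge t^{1/3}.
$$

On a regular path, $|\delta_t|\le t^{-1/7}$ for large $t$. Lemma 4.1 then gives

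$$
M_{t'}\le\max\{M_t,\ Ct^{-1/7}\}\qquad\text{for all }t'\ge t. \tag{3}
$$

Let $g=a-G$, so that $g=\alpha a-\beta b+O(M^3)$. Regularity is invariant under the reflection $z\mapsto-z$. We call a time $\tau$ a *start* if, possibly after reflection,

$$
\tau^{-\varepsilon}\le b\le\varepsilon,\qquad \varepsilon b\le g\le2\varepsilon b,\qquad p\le q^{1-\eta}.
$$

At a start, $g>0$ and $|G|\le\rho M$ force $M=b$. Hence $a=(1+O(\varepsilon))b/\kappa$. Moreover, $\tau/8\le q\le\tau$, and $p\ge q^{1/3}$ by (2) and (P3). Thus

$$
\psi:=\frac{\log q}{\log p}\in I:=\Big[\frac1{1-\eta},\,3\Big].
$$

Define $F(\psi)=\min\{1+\kappa-\kappa/\psi,\ 3/2\}$. This function is nondecreasing and Lipschitz on $I$, and it maps $I$ into the interior of $I$. Its only fixed point in $I$ is $k$.

**Step 1: One cycle.** Consider a path that is regular from a large start $\tau$, with values $b=b_0$, $q=Q$ and $\psi$. Lemma B.2 gives a time $\tau'$ with $\log\tau'=(F(\psi)+O(\varepsilon))\log Q$.

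At $\tau'$ we have $V\asymp b_0^2Q$ and $M=(1+O(\varepsilon))b_0$. We also have

$$
G-m=-g-qD/n\in[-5\varepsilon M,\,-\varepsilon M].
$$

Since $F(\psi)\ge1/(1-\eta)+c$, the hypotheses of Lemma B.3 hold at $\tau'$. That lemma gives a time $\tau^+\le2\tau'$ at which

$$
\log p=(1+O(\varepsilon))\log Q,\qquad\log q=(F(\psi)+O(\varepsilon))\log Q.
$$

So $\tau^+$ is again a start, and

$$
b_{\tau^+}=(1+O(\varepsilon))\frac{b_0}\kappa,\qquad
\psi_{\tau^+}=F(\psi)+O(\varepsilon),\qquad
\frac{\log\tau^+}{\log\tau}=F(\psi)+O(\varepsilon). \tag{4}
$$

Throughout $[\tau,\tau^+)$, the two lemmas and (3) give $|z_{t+1}|\asymp M_t\asymp b_0$.

**Step 2: Iterating the cycle.** By monotonicity, the intervals $F^J(I)$ shrink to $\{k\}$. Choose $J$ large and then $\varepsilon$ small. By (4) and the Lipschitz property, every $\psi$ after the first $J$ cycles is then as close to $k$ as we wish.

Hence, for every $\varepsilon'>0$ and all small enough $\varepsilon$, a large start $\tau$ implies

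$$
c_\varepsilon b_0L^{-\gamma/2-\varepsilon'}\le|z_{t+1}|\asymp M_t\le C_\varepsilon b_0L^{-\gamma/2+\varepsilon'},\qquad L=\frac{\log t}{\log\tau},\quad t\ge\tau. \tag{5}
$$

A start for one admissible $\varepsilon$ yields a start for every sufficiently smaller $\varepsilon_1$. Indeed, in a late cycle, the time $\tau^\circ$ of Lemma B.2 satisfies the hypotheses of Lemma B.3 with $\varepsilon_1$. The resulting state has $p\le(\tau^\circ)^{1-\eta-c+3\varepsilon_1}\le q^{1-\eta}$. Therefore a regular path with one large start satisfies

$$
|z_t|=(\log t)^{-\gamma/2+o(1)}. \tag{6}
$$

**Step 3: The lower bound.** Set $b_0=\varepsilon/2$, and choose $a_0$ near $b_0/\kappa$ with $a_0-G(a_0,b_0)=\frac32\varepsilon b_0$. Consider the following list of $N$ actions: $-1$ and $1$, then $\lceil\sqrt N\rceil$ copies of $a_0$, and then copies of $b_0$.

Comparison with $(y-a_0)(y-b_0)$ shows that $\int\pi_N^2d\nu_N=O(1)$. So the nodes converge to $a_0$ and $b_0$ as $N\to\infty$. Also $m_N\to b_0$ and $c_\varepsilon\sqrt N\le V_N\le C\sqrt N$. By (2), for large $N$, time $N$ is a start and $V_N>(2N)^{1/3}$. Lemma C.2(a) and (6) now prove part (c) of the theorem.

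All these inequalities are strict. They therefore persist when $z_3,\dots,z_N$ vary in small open intervals around the listed values. Let $\mathbb Q$ be the law under which, in each of these rounds, the action is drawn from the distribution of MBE conditioned on the corresponding interval. By Lemma C.1(c), $\mathbb Q$ is well defined and absolutely continuous with respect to the true law.

By Lemma C.2(a), the event (6) has positive $\mathbb Q$-probability. Hence it has positive probability under MBE. Fatou's lemma gives $\operatorname{Reg}_T\ge T/(\log T)^{\gamma+o(1)}$.

**Step 4: The upper bound.** We claim that, for every $\varepsilon'>0$ and all small enough $\varepsilon$, a path regular from a large time $N$ satisfies

$$
M_t\le C_\varepsilon\Big(\frac{\log t}{\log N}\Big)^{-\gamma/2+\varepsilon'}+4\kappa N^{-\varepsilon}\qquad\text{for all }t\ge N. \tag{7}
$$

By (3), once $M_t\le4\kappa N^{-\varepsilon}$, this remains true. So we only need to treat windows that begin above this level.

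By Lemma B.4 and (P3), $M_{t^4}\le\rho_1M_t$. Thus $M_{t_0}\le\varepsilon$ at some time $t_0\le N^{C_\varepsilon}$. Put $t_{i+1}=\lceil t_i^{1+4\eta}\rceil$. As long as $M_{t_{i+1}}\le\rho_1M_{t_i}$, the choice of $\eta$ gives $M_t\le C(\log t/\log t_0)^{-\gamma/2}$.

Suppose that this contraction first fails at index $i$. Lemma B.4 gives $V_{t_{i+1}}\le Ct_iM_{t_i}^2$. By Lemma B.1(a), some $\tau\in[t_{i+1}/2,t_{i+1})$ then satisfies

$$
|z_{\tau+1}-m_\tau|\le CM_{t_i}\sqrt{t_i/t_{i+1}}.
$$

At this time, (3) gives $\rho_1M_{t_i}\le M_\tau\le M_{t_i}$. Hence $|G_\tau-m_\tau|\le\varepsilon M_\tau$ and $M_\tau\ge2\kappa\tau^{-\varepsilon}$. Also $V_\tau\le\tau^{1-2\eta}$, because $(1+4\eta)(1-2\eta)>1$. Lemma B.3 produces a start by time $t_{i+1}^3$, with $b\le M_{t_i}$. From then on (5) applies, which proves (7).

By Lemma C.2, the path is regular from $2N$ with probability at least $1-CN^{-c}$. So it is almost surely regular from some time. Letting $t\to\infty$ and then $N\to\infty$ in (7) gives $z_t\to0$.

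For the expected regret, take $N=\lceil\exp((\log\log T)^2)\rceil$. Every negative power of $N$ is then smaller than every negative power of $\log T$. Applying (7) for $t\ge\sqrt T$ gives, for large $T$,

$$
\operatorname{Reg}_T\le\sqrt T+1+T(\log T)^{-\gamma+3\varepsilon'}+CTN^{-c}.
$$

Since $\varepsilon'$ is arbitrary, Theorem 5.1 follows. ∎

**Step 5: Proof of Proposition 5.2.** For the corrected model, the normal equations give representation (10) below with $\vartheta=\theta$ and $\phi=\theta_*$. The only changes are that $\phi^\top A_l$ becomes $\theta_*^\top A_l+\lambda$ in the definition of $Y$, and that the ridge constant is rescaled. Appendix C therefore applies with $G_t=0$.

The path is almost surely regular from some time. Then (P2) gives $V_t\ge c\sqrt{t/\log t}$, and (P1) gives $z_{t+1}^2\le Ct^{-1/2}\log^{5/2}t$. Summing over $t$ finishes the proof. ∎

## Appendix B. Lemmas on the Deterministic Dynamics

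We write $z=z_{t+1}$ and $w=w_{t+1}$. A superscript $+$ denotes time $t+1$, and $\Delta$ denotes a one-step increment. In Lemmas B.2–B.4, the path is regular from the first time mentioned.

**Lemma B.1 (One step).** Let $\zeta=a+b-m$ and $s=\Delta V/V^+$.

(a) We have $(z-m)^2/6\le\Delta V\le(z-m)^2$ and $(\Delta m)^2=\Delta V\,(1/n-1/n^+)$. Moreover,

$$
\Delta\zeta=s(z-\zeta)-(1+V/V^+)\,\Delta m.
$$

(b) Let $h=a-z$. If $|h|\le C\varepsilon D$, $|z|\le C\varepsilon$ and $\min(p,q)\ge1/\varepsilon$, then

$$
\Delta a=-(1+O(\varepsilon))\frac hp,\qquad
\Delta b=-(1+O(\varepsilon))\frac{h^2}{Dq},\qquad
0\le\Delta q\le\frac{Ch^2}{D^2},\qquad
\Delta p=1+O(\varepsilon).
$$

*Proof.* The first two claims in (a) follow from $\Delta m=w(z-m)/n^+$ and $\Delta V=wn(z-m)^2/n^+$.

The reproducing kernel of the affine functions in $L^2(\nu_t)$ is

$$
K(z,y)=\frac1n+\frac{(z-m)(y-m)}V=\frac{(z-b)(y-b)}{pD^2}+\frac{(z-a)(y-a)}{qD^2}.
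$$

Put $\tilde w=w/(1+wK(z,z))$. Then

$$
\pi^+(y)=\pi(y)-\tilde w\,\pi(z)K(z,y),
$$

since the right side is monic and orthogonal to affine functions under $\nu_{t+1}$. Comparing coefficients of $y$ gives $\Delta(a+b)=\tilde w\pi(z)(z-m)/V$. Substituting $\pi(z)=(z-m)(z-\zeta)-V/n$ and $\tilde w/V=wn/(n^+V^+)$ completes (a).

The second form of $K$ gives $\pi^+(y)=(y-a-E_a)(y-b-E_b)-E_aE_b$, where

$$
E_a=\frac{\tilde w(z-a)(z-b)^2}{pD^2},\qquad E_b=\frac{\tilde w(z-a)^2(z-b)}{qD^2}.
$$

Under the hypotheses of (b), $\tilde w=1+O(\varepsilon)$, and both $E_a$ and $E_b$ are $O(\varepsilon D)$. The new roots differ from $a+E_a$ and $b+E_b$ by $O(|E_aE_b|/D)$. This gives $\Delta a$ and $\Delta b$.

Finally, quadrature applied to $(y-a^+)^2$ gives

$$
q^+(D^+)^2=p(\Delta a)^2+q(D^++|\Delta b|)^2+w(z-a^+)^2.
$$

This yields the bounds on $\Delta q$, and $\Delta p=w-\Delta q$. ∎

**Lemma B.2 (Plateau).** Let $\tau$ be a large start with values $b=b_0$, $p=p_0$, $q=Q$ and $\psi$. Let $\tau'$ be the first later time at which $|g|\ge3\varepsilon b_0$. Then

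$$
\log\tau'=(F(\psi)+O(\varepsilon))\log Q,\qquad 3\varepsilon b_0\le g_{\tau'}\le4\varepsilon b_0.
$$

On $[\tau,\tau']$, the node $b$ is nonincreasing, $b=(1+O(\varepsilon))b_0$ and $q\asymp Q$. Both $a$ and $z$ equal $(1+O(\varepsilon))b_0/\kappa$. Moreover, some $\tau^\circ\in[\tau,\tau']$ satisfies $V\le(\tau^\circ)^{1-\eta-c}$ and $|G-m|\le Q^{-c}b_0$.

*Proof.* We first work before $\tau'$ and while $|a-b_0/\kappa|$ and $|b-b_0|$ are at most $\frac14\min\{1/\kappa,1-1/\kappa\}\,b_0$. Part 2 below shows that this last restriction never binds. In this region, $D\asymp b_0$.

Put $u=g/b_0$ and $v=(a-z)/b_0$. We check by induction that Lemma B.1(b) applies at every step. It shows that $b$ decreases and that $0\le\Delta\log q\le C|\Delta b|/b_0$. Hence $Q\le q\le CQ$ and $\sum v^2\le CQ$.

By (2), $V\asymp b_0^2\min(p,Q)$. Then (P3) gives $\log t\le C\log Q$. Since $b_0\ge\tau^{-\varepsilon}$, (P1) gives

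$$
|u-v|\le d(p):=Q^{3\varepsilon}\min(p,Q)^{-1/2}\le Q^{3\varepsilon-1/6}.
$$

So $|v|\le4\varepsilon$, which closes the induction. By Lemma 4.1(b),

$$
\Delta u=-\alpha_t\frac vp+\beta_t\frac{v^2}Q,\qquad\alpha_t=\alpha+O(\varepsilon),\qquad\beta_t\asymp1. \tag{8}
$$

Let $P=Q^{F(\psi)}=\min\{Q^{1+\kappa}p_0^{-\kappa},\,Q^{3/2}\}$ and $d_*=Q^{3\varepsilon-1/2}$. The large constants $C_1,\dots,C_4$ below are chosen in this order, before $\varepsilon$.

*1. The plateau is long.* Define

$$
U_+(p)=2\varepsilon(p_0/p)^{\alpha-C_1\varepsilon}+d(p)/\varepsilon,\qquad P_-=PQ^{-C_2\varepsilon}\ge Q^{1+c}.
$$

For $p_0\le p\le P_-$, we have $p^\beta p_0^\alpha\le Q^{1-\beta C_2\varepsilon}$ and $p\,d(p)\le Q^{1+3\varepsilon-C_2\varepsilon}$. So $pU_+(p)\le\varepsilon Q$ if $C_2$ is large. In this range, (8) shows that $|u|\le U_+(p)$ implies

$$
|u^+|\le U_+(p)\Big(1-\frac{\alpha-C\varepsilon}p\Big)\le U_+(p^+).
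$$

The last inequality holds for large $C_1$, because $\alpha>1/2$ and $\Delta p=1+O(\varepsilon)$. Thus $|u|\le U_+(p)<3\varepsilon$ until $p$ exceeds $P_-$. Any time with $P_-/2\le p\le P_-$ serves as $\tau^\circ$, since $|G-m|\le|g|+qD/n$.

*2. The nodes barely move.* The total variation of $a/b_0$ is at most $C\sum|v|/p$. The steps with $p\le P_-$ contribute at most $C\sum U_+(p)/p=O(\varepsilon)$. By Cauchy–Schwarz, the remaining steps contribute at most

$$
C\Big(\sum v^2\Big)^{1/2}\Big(\sum p^{-2}\Big)^{1/2}\le C(Q/P_-)^{1/2}\le\varepsilon.
$$

Hence $a=(1+O(\varepsilon))b_0/\kappa$. Since $g=O(\varepsilon b_0)$, we also get $b=(1+O(\varepsilon))b_0$.

*3. A monotone quantity.* We have $\alpha_t|v|/p\le\beta_tv^2/(2Q)+CQ/p^2$. Therefore $\bar u=u-C_3Q/p$ satisfies

$$
\Delta\bar u\ge cv^2/Q. \tag{9}
$$

At $\tau^\circ$, we have $\bar u=o(1)$. Since $u\ge\bar u$, the plateau can only end with $u\ge3\varepsilon$. Each step changes $u$ by $o(1)$, so $u_{\tau'}\le4\varepsilon$.

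We will use the following count. For any $\mu\in(0,1)$, there are at most $CQ/\mu$ steps at which $|\bar u|\ge\mu$ and $|v|\ge|\bar u|/2$. Indeed, by (9), each such step decreases $1/\bar u$ by at least $c/Q$, unless $\bar u$ becomes nonnegative at that step.

*4. Exploration ends the plateau.* Once $p\ge Q^{3/2}$, we have $|v-\bar u|\le2d_*$. By the count, at most $CQ^{3/2}$ further steps have $|\bar u|\ge4d_*$.

The other further steps form an interval of time, because $\bar u$ is monotone. On this interval, (9) gives $\sum v^2\le CQd_*$. Also $\Delta V\le(z-m)^2\le Cv^2+CQ^2/p^2$. So $V$ increases by at most $CQ^{1/2+3\varepsilon}$ on the interval, while $V\le CQ$.

If the interval contains $[t,2t]$, then (P2) gives $t/\log t\le CQ^{3/2+3\varepsilon}$. Since it begins by time $CQ^{3/2}$, we conclude that $\tau'\le Q^{3/2+4\varepsilon}$.

*5. Feedback ends the plateau.* Let $P_+=PQ^{C_4\varepsilon}$. If $P_+>Q^{3/2-4\varepsilon}$, part 4 already gives $\tau'\le PQ^{O(\varepsilon)}$. So assume otherwise, in which case $P=Q^{1+\kappa}p_0^{-\kappa}$.

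Define $U_-(p)=\varepsilon(p_0/p)^{\alpha+C_1\varepsilon}$. For large $C_4$,

$$
P_+U_-(P_+)\ge\varepsilon Q^{1+(\beta C_4-2C_1)\varepsilon}\ge4C_3Q.
$$

In particular, $U_-(P_+)\ge Q^{4\varepsilon-1/2}\ge d_*/\varepsilon$. Since $U_-/d$ is decreasing, $d\le\varepsilon U_-$ on $[p_0,P_+]$. In this range, (8) shows that $u\ge U_-(p)$ implies

$$
u^+\ge U_-(p)\Big(1-\frac{\alpha+C\varepsilon}p\Big)\ge U_-(p^+).
$$

If the plateau has not ended when $p$ first reaches $P_+$, then $\bar u\ge Q/P_+\ge2d_*$ at that time. From then on $v\ge\bar u/2$, and the count in part 3 gives $\tau'\le CP_+$. Together with $\tau'\ge P_-$, this proves the lemma. ∎

**Lemma B.3 (Jump).** Let $\tau$ be large, and write $M=M_\tau$. Suppose that

$$
V_\tau\le\tau^{1-\eta},\qquad2\kappa\tau^{-\varepsilon}\le M\le\varepsilon,\qquad|G_\tau-m_\tau|\le5\varepsilon M.
$$

Reflect so that $m_\tau\ge0$. Then there is a time $\tau^+\in(\tau,\tau^3]$ at which

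$$
b=(1+O(\varepsilon))M/\kappa,\qquad\varepsilon b\le g\le2\varepsilon b,\qquad q\ge n/2,\qquad V_\tau\le p\le V_\tau\tau^{3\varepsilon}.
$$

On $[\tau,\tau^+)$ we have $z\ge cM$. If in addition $G_\tau-m_\tau\le-\varepsilon M$, then $\tau^+\le2\tau$.

*Proof.* By (2), $m$ lies within $\sqrt{V/n}$ of one node, and $\zeta$ lies within the same distance of the other. At time $\tau$, this distance is $o(M)$. Since $G-m=\beta(\zeta-\kappa m)+O(\varepsilon^2M)$, it follows that

$$
\bar m:=m_\tau=(1+O(\varepsilon))M/\kappa,\qquad\zeta_\tau=(1+O(\varepsilon))M.
$$

Let $\Pi_t=\prod_{\tau\le l<t}(1-\alpha s_l)$. Since $s_l\le4/V_l=o(1)$ and $1-s_l=V_l/V_{l+1}$, we have $\Pi_t\le(V_\tau/V_t)^{\alpha/2}$. Let $\tau^+$ be the first time at which

$$
\Pi_t\le\frac{3\varepsilon}{2\alpha(\kappa-1/\kappa)}.
$$

Up to that time, $V_t\le C_\varepsilon V_\tau$. By (P3), $\tau^+\le\tau^3$.

On $[\tau,\tau^+]$, Lemma B.1(a) and Cauchy–Schwarz give $\sum|\Delta m|\le(C_\varepsilon V_\tau/n_\tau)^{1/2}=o(M)$. Also $M_t\le M$ by (3). Writing $\chi_t=\zeta_t-\bar m/\kappa$, we obtain

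$$
z_{t+1}=\bar m/\kappa+\beta\chi_t+O(\varepsilon^2M),\qquad
\chi_{t+1}=(1-\alpha s_t)\chi_t+O(\varepsilon^2Ms_t+|\Delta m|).
$$

The error terms $\varepsilon^2Ms_l$ are weighted by $\Pi_t/\Pi_{l+1}$, and $\sum_l\alpha s_l\Pi_t/\Pi_{l+1}\le1$. Hence

$$
\chi_t=\Pi_t\chi_\tau+O(\varepsilon^2M),\qquad\chi_\tau=(\kappa-1/\kappa+O(\varepsilon))\,\bar m.
$$

In particular, $z\ge cM$.

At $\tau^+$, we have $\alpha\chi=(3/2+O(\varepsilon))\varepsilon\bar m$, so $\zeta\le m-cM$. The nodes are therefore $b=\bar m+o(M)$ and $a=\zeta+o(M)$. Since $\alpha/\kappa=\beta$, we get $g=\alpha\chi+O(\varepsilon^2M)\in[\varepsilon b,2\varepsilon b]$. The claims about $p$ and $q$ follow from (2), using $D\asymp M$ and $b-m=o(D)$.

Finally, $\chi_t\le\chi_\tau+O(\varepsilon^2M)$ gives $z_{t+1}-m_t\le G_\tau-m_\tau+O(\varepsilon^2M)$. Under the additional hypothesis, every step therefore increases $V$ by at least $c\varepsilon^2M^2$. So $\tau^+-\tau\le C_\varepsilon V_\tau/M^2\le\tau$. ∎

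**Lemma B.4 (Contraction).** Let $t$ be large, $M_t\ge t^{-\varepsilon}$ and $t'>t$. If $M_{t'}>\rho_1M_t$, then $V_{t'}\le CtM_t^2$.

*Proof.* Let $a',b'$ be the nodes at time $t'$, and reflect so that $b'=M_{t'}$. Replace the first $t$ points by their two-atom quadrature, and call the resulting measure $\nu'$. It has the same moments of order at most $3$ as $\nu_{t'}$, so

$$
\int(y-b')(y-a')^2\,d\nu'=0.
$$

By (3), $M_l\le M_t$ for all $l\ge t$. The two old atoms therefore contribute at most $8tM_t^3$ in absolute value. Every new point satisfies $y\le(\rho+o(1))M_t\le b'-cM_t$. So the integral of $(y-a')^2$ over the new points is at most $CtM_t^2$. The same holds for the old atoms, and $V_{t'}\le\int(y-a')^2d\nu'$. ∎

## Appendix C. Technical Lemmas

Let $\Sigma=\sum_{l\le t}A_lA_l^\top$. Its entries are $n$, $nm$ and $nm^2+V$. Hence

$$
\det\Sigma=nV,\qquad\Sigma\succeq(V/2)I,\qquad\mathbf n_m^\top\Sigma^{-1}\mathbf n_m\ge(1+m^2)^2/V\ge1/V.
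$$

Put $\bar A_l=\Sigma^{-1/2}A_l$, $\xi'=\xi/(1+2\lambda)$ and $W_l=(\omega_l+\lambda\omega_l'+\lambda\omega_l'')/(1+2\lambda)$. Let $\vartheta$ be $1+2\lambda$ times the minimizer of (1). The normal equations give

$$
\Sigma^{1/2}(\vartheta-\phi)=H^{-1}(e+Y+Z), \tag{10}
$$

where

$$
\begin{aligned}
H&=\sum_lW_l\bar A_l\bar A_l^\top+\xi'\Sigma^{-1},\\
e&=\Sigma^{-1/2}(S_t-\xi'\phi),\qquad S_t=\sum_lA_l(R_l-\theta_*^\top A_l),\\
Y&=\sum_l\bar A_l\Big[(\omega_l-1)R_l+\lambda\Big(\tfrac{\omega_l'+\omega_l''}2-1\Big)-(W_l-1)\phi^\top A_l\Big],\\
Z&=\tfrac\lambda2\sum_l\bar A_l(\omega_l''-\omega_l').
\end{aligned}
$$

The vector $e$ is determined by the history. Given the history, $Y$ is a centered Gaussian vector with bounded covariance. Moreover, $Z\sim\mathcal N(0,\frac12\lambda^2\sigma_\omega^2I)$ is independent of $(H,Y)$, because $\omega_l''-\omega_l'$ is independent of $(\omega_l,\omega_l'+\omega_l'')$.

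**Lemma C.1 (One round).** Conditionally on any history, the following hold.

(a) With probability at least $c$, either $z_{t+1}=\pm1$ or $\Delta V\ge c/(V+\|e\|^2)$. If $(1+\|e\|^2)/V$ is sufficiently small, the second alternative alone has probability at least $c$.

(b) With probability at least $c\exp(-C\|e\|^2)$, we have $|z_{t+1}|\le\rho_1$.

(c) Every open subinterval of $(-1,1)$ contains $z_{t+1}$ with positive probability.

(d) If $t$ is large and $V\ge\log^2t$, then with probability at least $1-t^{-3}$ the loss is strictly convex and $\|\vartheta-\phi\|\le C(\|e\|+\sqrt{\log t})/\sqrt V$.

The same statements hold for flat-prior Thompson sampling on $R_t+\lambda$, which is the case $H=I$, $Y=0$, $\xi'=0$ of (10).

*Proof.* We have $\sum_l\|\bar A_l\|^2=2$. So at most $32\sigma_\omega^2$ indices satisfy $\|\bar A_l\|^2>1/(16\sigma_\omega^2)$. With probability at least $c$, all of them have $W_l\ge1$.

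Independently, the sum of $(W_l-1)\bar A_l\bar A_l^\top$ over the other indices has expected squared Frobenius norm at most $1/8$. Thus $H\succeq I/2$ with probability at least $c$. By Markov's inequality, the event

$$
\mathcal G=\{I/2\preceq H\preceq CI,\ \|Y\|\le C\}
$$

also has probability at least $c$.

Condition on $(H,Y)$ in $\mathcal G$. The loss is then strictly convex. The vector $\Sigma^{1/2}(\vartheta-\phi)$ is Gaussian, with covariance between $cI$ and $CI$ and mean of norm at most $C(1+\|e\|)$. It has full support, which gives (c). It lies in a small fixed ball around $0$ with probability at least $c\exp(-C\|e\|^2)$. This gives (b), because $|G|\le\rho$ and $\Gamma$ is Lipschitz near $\phi$.

The variable $\mathbf n_m^\top\vartheta$ has standard deviation at least $c/\sqrt V$. So, with conditional probability at least $1/2$,

$$
|\mathbf n_m^\top\vartheta|\ge c/\sqrt V\qquad\text{and}\qquad\|\vartheta-\phi\|\le C(1+\|e\|)/\sqrt V.
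$$

If $\vartheta_1\le0$, the action is $\pm1$. This cannot happen when $(1+\|e\|^2)/V$ is small, since $\phi_1\ge r$. If $\vartheta_1>0$, then $\mathbf n_z^\top\vartheta=0$, so $|\mathbf n_m^\top\vartheta|\le3|z-m|\,\|\vartheta\|$. Lemma B.1(a) now gives (a).

For (d), the entries of $H-\mathbb EH$ are Gaussian with variance at most $C\sum_l\|\bar A_l\|^4\le C/V$, and $\mathbb EH\succeq I$. Gaussian tail bounds give $H\succeq I/2$ and $\|Y+Z\|\le C\sqrt{\log t}$ with the stated probability. ∎

**Lemma C.2 (Regularity).** The following hold for large $N$.

(a) Let $z_3,\dots,z_N$ be chosen by any non-anticipating rule, and run MBE afterwards. Outside an event of probability $2/N$, two implications hold. If $V_N\ge\log^2(2N)$, the path is regular from $2N$. If $V_N\ge(2N)^{1/3}$, it is regular from $N$.

(b) Under MBE itself, $\mathbb P(V_N<N^c)\le CN^{-c}$.

*Proof.* We use two standard inequalities. The first is Azuma's: over at most $t$ rounds, the number of adapted events that occur is at least the sum of their conditional probabilities minus $t^{2/3}$, except with probability $\exp(-t^{1/3}/2)$.

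The second is Theorem 1 of Abbasi-Yadkori et al. (2011), applied to our conditionally $\frac12$-sub-Gaussian noise. For any fixed $\Lambda\succ0$, with probability at least $1-\delta$ and for all $t$,

$$
S_t^\top(\Lambda+\Sigma_t)^{-1}S_t\le\frac14\log\frac{\det(\Lambda+\Sigma_t)}{\delta^2\det\Lambda}.
$$

Whenever $\Lambda\preceq2\Sigma_t$, this implies

$$
\|e_t\|^2\le C+C\log\frac{n_tV_t}{\delta\det\Lambda}. \tag{11}
$$

Taking $\Lambda=\Sigma_2$ and $\delta=1/N$, we may assume that $\|e_t\|^2\le C\log(Nt)$ for all $t$.

*Part (a).* Consider any $t\ge N$ with $V_t\ge\log^2t$. Lemma C.1(d) and the Lipschitz property of $\Gamma$ give (P1). By Lemma C.1(a) and Azuma's inequality, at least $ct$ rounds in $[t,2t)$ increase $V$ by at least $c/V_{2t}$. This gives (P2). The failure probabilities, summed over $t\ge N$, are at most $1/N$.

Now (P2) implies $V_{2t}\ge\sqrt{t/\log t}$. If $V_N\ge\log^2(2N)$, induction over the intervals $[2^jN,2^{j+1}N]$ gives $V_t\ge t^{1/3}$ for all $t\ge2N$. Both implications follow.

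*Part (b).* Let $\iota>0$ be a small constant, and suppose that $V_N<N^\iota$. By Azuma's inequality, the event in Lemma C.1(a) occurs in at least $cN$ rounds before $N/2$. Each such round either plays an endpoint or increases $V$ by at least $N^{-2\iota}$. The latter happens at most $N^{3\iota}$ times. So one endpoint $x_c\in\{x(-1),x(1)\}$ is played at least $c'N$ times by round $N/2$, for a fixed $c'>0$.

Apply (11), for each of the two endpoints, with $\Lambda=\Sigma_2+c'Nx_cx_c^\top$ and $\delta=N^{-\iota}$. Since $\det\Lambda\ge cN$, we obtain

$$
\|e_t\|^2\le C+C\iota\log N\qquad\text{for }N/2\le t\le N.
$$

By Lemma C.1(b) and Azuma's inequality, at least $cN^{1-C\iota}$ of these rounds play an action in $[-\rho_1,\rho_1]$. These actions are at distance at least $1-\rho_1$ from the endpoint, which was played at least $c'N$ times. Hence $V_N\ge cN^{1-C\iota}$.

For small $\iota$, this contradicts $V_N<N^\iota$. The excluded events have total probability at most $CN^{-\iota}$. ∎
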